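# The Query Exponent of Integer-Valued Submodular Cover with an Approximate Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawford, Kuhnle and Thai analyzed the greedy algorithm for Submodular Cost Submodular Cover when the benefit oracle has additive error $\epsilon$. Their solution misses the threshold by at most $\epsilon$, but their cost bound requires every selected element to gain more than $4\epsilon$. We determine what any algorithm can achieve when gains may lie below the error but cannot be arbitrarily small.

Suppose that every nonzero marginal gain is at least 1, as for integer-valued benefits. Let $1\le t\le\epsilon$ be integers, and let the ground set size $n$ be large. We prove that an algorithm with $n^t$ queries must, in the worst case, miss the threshold by $\Omega(\epsilon^2/t)$. This holds even for a partition matroid with unit costs, and even if the algorithm may pay $n^{3/8}$ times the optimum. Conversely, a randomized algorithm running in time $n^{O(t)}$ misses the threshold by $O(\epsilon^2/t)$ for every monotone submodular cost. Its approximation ratio is $O(\rho(\ln\alpha+\epsilon/t))$, where $\rho$ is the curvature of the cost and $\alpha$ is the largest singleton benefit. A second lower bound shows that the term $\rho\epsilon/t$ is necessary.

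## 1 Introduction

A function $f:2^S\to\mathbb R_{\ge0}$ is monotone submodular if the marginal gain $f(X\cup\{x\})-f(X)$ is nonnegative and does not increase as $X$ grows. Set cover, minimum-weight matroid bases and seed selection in social networks all ask for a cheap set on which such a function is large. They are instances of the following problem of Wan et al. (2010).

**Submodular Cost Submodular Cover (SCSC).** The input is a monotone submodular benefit $f$ and a monotone submodular cost $c$ on a set $S$ of $n$ elements, together with a threshold $0<\tau\le f(S)$. The goal is to minimize $c(A)$ subject to $f(A)\ge\tau$.

Crawford et al. (2019) introduced the version in which $f$ is available only through an *$\epsilon$-approximate* oracle. This is an arbitrary function $F$ with $|F(X)-f(X)|\le\epsilon$ for every $X$. Call $\tau-f(A)$ the *deficit* of $A$. They proved that the greedy algorithm has deficit at most $\epsilon$, and they bounded its cost under the condition
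$$\mu>4\epsilon\rho\,c_{\max}/c_{\min}.\tag{1}$$
Here $\mu$ is the smallest gain of a selected element, $\rho$ is the curvature of $c$, and $c_{\min},c_{\max}$ are the extreme singleton costs. A variant that stops early avoids (1), but its deficit bound exceeds $n\epsilon$.

Condition (1) fails on basic instances. If $f$ is a matroid rank function, then $\mu\le1$, so (1) fails as soon as $\epsilon\ge1/4$. Yet the nonzero gains of a matroid are never very small. We ask whether a lower bound on the nonzero gains allows a better algorithm to keep the deficit at $O(\epsilon)$, or at least independent of $n$.

### 1.1 Our Contributions

Call $f$ *granular* if each of its marginal gains is either 0 or at least 1. For granular benefits, integers $1\le t\le\epsilon$ and large $n$, we show that $n^{\Theta(t)}$ queries correspond to deficit $\Theta(\epsilon^2/t)$.

We construct partition matroids of rank $\Omega(\epsilon^2/t)$ on which an algorithm with $n^t$ queries is unlikely even to find a set of $\sqrt n$ elements with positive rank (Theorem 1). Thus a deficit of $O(\epsilon)$, at any approximation ratio up to $n^{3/8}$, requires $n^{\Omega(\epsilon)}$ queries.

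We show that with $n^t$ queries the approximation ratio is $\Omega(\rho\epsilon/t)$, even if half of the threshold may be given up (Theorem 2).

We give one randomized algorithm that matches both bounds in time $n^{O(t)}$ (Theorem 3). Its guarantees do not involve $n$ or $c_{\max}/c_{\min}$. In particular, for granular benefits and a fixed polynomial running time, the optimal deficit is $\Theta(\epsilon^2)$.

**Organization.** Sections 1.2 and 1.3 cover earlier work and definitions. Section 2 states and proves the three theorems, and Section 3 specializes them to matroids. Appendix A constructs the main subroutine of the algorithm.

### 1.2 Related Work

**Submodular cover.** For integer-valued $f$ and an exact oracle, the greedy ratio is at most $1+\ln\alpha$ for modular costs (Wolsey, 1982) and $\rho(1+\ln\alpha)$ in general (Wan et al., 2010). Iyer and Bilmes (2013) proved exact-oracle lower bounds for SCSC. The cost function in our Theorem 2 is of the type introduced by Goemans et al. (2009) and Svitkina and Fleischer (2011).

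For an approximate oracle and modular costs, Aggarwal et al. (2025) analyze a greedy algorithm that is allowed a deficit of at least $4n\epsilon c_{\max}/c_{\min}$. We know of no earlier guarantee for granular benefits that combines a fixed polynomial running time with a deficit and a ratio independent of $n$ and $\tau$, without a condition such as (1).

**Optimization with approximate oracles.** The closest lower bound is that of Horel and Singer (2016) for maximization. They hide one random set and answer queries by a function of the cardinality whenever the error permits. We use their way of defining $F$.

Over $Q$ queries, intersections with one hidden set of size $r$ fluctuate by about $\sqrt{r\log Q}$. In our setting, that construction therefore gives a deficit of order $\epsilon^2/(t\log n)$, which vanishes for fixed $\epsilon$ as $n$ grows. We remove the factor $\log n$ by hiding classes at many scales. Classes with geometric frequencies come from the counting sketch of Flajolet and Martin (1985). Partition matroids with several scales were used by Karp et al. (1988) to bound parallel rounds.

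**Reconstruction.** For $f(X)=|X\cap H|$, the oracle answers noisy subset-sum queries. Polynomially many such queries recover $H$ up to $O(\epsilon^2)$ errors, and exponentially many recover it up to $O(\epsilon)$ errors (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008). Those arguments rely on linearity. Theorem 3 obtains the same two orders for covering with any granular submodular function, and interpolates between them.

**Techniques.** Our algorithm adapts several known ideas:

- averaging a noisy oracle over random sets (Hassidim and Singer, 2017);
- exponential reweighting under bounded error (Belloni et al., 2015);
- using a random sample to make most elements redundant (Clarkson, 1995; Karger et al., 1995);
- the density increment that produces a spread family (Alweiss et al., 2021).

### 1.3 Definitions

**Notation.** We write $x$ for $\{x\}$, $\Delta g(X,Y)=g(X\cup Y)-g(X)$, and $g_\tau=\min\{g,\tau\}$. For monotone submodular $g$, the gain $\Delta g(X,Y)$ is nonincreasing in $X$ and subadditive in $Y$. We assume $n\ge2$, $f(\emptyset)=c(\emptyset)=0$ and $c(x)>0$. An optimal solution is denoted $A^*$, and $\alpha=\max_x f(x)$.

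**Curvature.** Let $\bar c(X)=\sum_{x\in X}c(x)$ and $\rho=\max_{X\ne\emptyset}\bar c(X)/c(X)$. Then $c\le\bar c\le\rho c$.

**Scaling.** If every nonzero gain is at least $\beta$, our results apply to $f/\beta$. The deficit $\epsilon^2/t$ then becomes $\epsilon^2/(\beta t)$. This hypothesis concerns all sets, whereas the parameters $\mu$ and $\beta$ of Crawford et al. concern one greedy run.

**Model.** Algorithms know $\tau$ and $\epsilon$, and they may query $F$ and $c$ adaptively. Running time counts queries and operations on real numbers, including exponentiation.

## 2 Lower Bounds and Approximation Results

### 2.1 Statements

**Theorem 1.** *Let $\epsilon,t\ge1$, let $r$ be a positive integer with*
$$r\le\max\Big\{2\epsilon,\ \frac{(\epsilon-1)^2}{16(t+1)}\Big\},$$
*and let $n\ge r^8$. For every randomized algorithm making at most $n^t$ queries, there is an instance in which $c$ is cardinality, $f$ is the rank function of a partition matroid, $\tau=c(A^*)=r$, and $F$ is monotone and $\epsilon$-approximate, such that the output $A$ satisfies*
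$$\Pr\big[\,|A|\le\sqrt n\ \text{ and }\ f(A)>0\,\big]\le 6n^{-1/8}.$$

**Discussion of Theorem 1.** Since $\sqrt n/r\ge n^{3/8}$, an algorithm with ratio at most $n^{3/8}$ has worst-case deficit $\Omega(\epsilon+\epsilon^2/t)$ for large $n$. These instances have $\alpha=\rho=c_{\max}/c_{\min}=1$. With an exact oracle, the greedy algorithm solves them optimally and has $\mu=1$. The difficulty comes only from the size of the error relative to the gains.

**Theorem 2.** *Fix $\epsilon,\rho\ge1$ and an integer $t\ge1$, and let $n$ be sufficiently large. For every randomized algorithm making at most $n^t$ queries, there is an instance with integer-valued $f$, an $\epsilon$-approximate oracle, unit singleton costs, curvature at most $\rho$ and $\tau\ge\lfloor n^{1/5}\rfloor$, such that with probability $1-O(1/n)$,*
$$f(A)<\frac{\tau}{2}\qquad\text{or}\qquad c(A)\ge\frac{\rho\epsilon}{144\,t}\,c(A^*).$$

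**Theorem 3.** *Let $1\le t\le\epsilon$ be integers, let $f$ be granular, and let $F$ be $\epsilon$-approximate. There is a randomized algorithm with running time $n^{O(t)}$ whose output satisfies, with probability at least $1-1/n$,*
$$f(A)\ge\tau-O(\epsilon^2/t),\qquad c(A)\le O\big(\rho\,(\ln\alpha+\min\{\alpha,\epsilon/t\})\big)\,c(A^*).$$
*All implied constants are absolute.*

**Discussion of Theorems 2 and 3.** Theorems 1 and 2 show that the deficit and the term $\rho\epsilon/t$ are each optimal up to a constant factor. The term $\rho\ln\alpha$ is already present in the exact-oracle bound, and we make no claim about its optimality. The constants in our algorithm are large, and we have not tried to reduce them. Theorem 3 does not contain the theorems of Crawford et al., because (1) can hold on a run even when some other gains of $f$ are tiny.

### 2.2 Proof of Theorem 1

The proof has three steps: **(a)** we define a random matroid, **(b)** we show that the size of a fixed set nearly determines its rank, and **(c)** we use this to answer queries without revealing the matroid.

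**(a)** Put
$$\delta=\frac{\ln n}{8r},\qquad y_j=n^{-3/4}e^{-j\delta}\quad(1\le j\le r),$$
so that $n^{-7/8}\le y_j\le n^{-3/4}$. Independently for each element, assign label $j$ with probability $1-e^{-y_j}$, and assign no label with the remaining probability. An element is labeled with probability at most $rn^{-3/4}\le n^{-5/8}$.

Let $f(X)$ be the number of distinct labels in $X$. This is the rank function of a partition matroid whose loops are the unlabeled elements. Call the labeling *complete* if all $r$ labels occur. It is incomplete with probability at most $re^{-n^{1/8}}\le1/e$. A complete labeling gives an instance with $\tau=c(A^*)=r$.

**(b)** The expectation of $f(X)$ depends only on $|X|$. Denote it by $\phi(|X|)$. We claim that for every fixed $X$ and every $z\ge0$,
$$\Pr\big[\,|f(X)-\phi(|X|)|\ge1+z\,\big]\le2e^{-\delta z^2/2}.\tag{2}$$

Assume $x=|X|\ge1$, and let $I_j$ indicate that label $j$ occurs in $X$. Then $\Pr[I_j=1]=1-e^{-xy_j}$, which has log-odds $\ell_j=\ln(e^{xy_j}-1)$. Convexity gives $e^{av}-1\ge a(e^v-1)$ for $a\ge1$ and $v\ge0$. Hence
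$$\ell_j-\ell_{j+1}\ge\delta.$$

When balls are thrown into bins independently, the bin loads are negatively associated (Dubhashi and Ranjan, 1998). In particular, for nonnegative functions of distinct loads that are all nondecreasing or all nonincreasing, the expectation of the product is at most the product of the expectations. So for every real $\lambda$,
$$\ln\mathbb E e^{\lambda f(X)}\le\Lambda(\lambda):=\sum_j\ln\mathbb E e^{\lambda I_j}.$$

Let $\sigma(v)=e^v/(1+e^v)$. Then $\Lambda'(\lambda)=\sum_j\sigma(\ell_j+\lambda)$ and $\Lambda'(0)=\phi(x)$. Let $\zeta$ be a random variable with distribution function $\sigma$. Then $|\Lambda'(\lambda)-\Lambda'(0)|$ is the expected number of points $\ell_j$ between $\zeta-\lambda$ and $\zeta$. These points are $\delta$-separated, so that number is at most $1+|\lambda|/\delta$. Integrating,
$$\Lambda(\lambda)\le\lambda\phi(x)+|\lambda|+\frac{\lambda^2}{2\delta}.$$
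Markov's inequality with $\lambda=\pm\delta z$ proves (2).

If $r\le(\epsilon-1)^2/(16(t+1))$, then (2) with $z=\epsilon-1$ gives
$$\Pr\big[\,|f(X)-\phi(|X|)|>\epsilon\,\big]\le2n^{-t-1}.\tag{3}$$
Otherwise $r\le2\epsilon$. In that case redefine $\phi$ to be the constant $r/2$, so that (3) holds trivially.

**(c)** Let $F(X)$ be the median of $f(X)-\epsilon$, $\phi(|X|)$ and $f(X)+\epsilon$. This function is nonnegative, monotone and $\epsilon$-approximate. It equals $\phi(|X|)$ outside the event in (3).

Fix the random bits of the algorithm. Run it for at most $n^t$ queries, answering each query $X$ to $F$ by $\phi(|X|)$. Let $A_0$ be its output, with $A_0=\emptyset$ if there is none. Neither the queries nor $A_0$ depend on the labeling.

By (3), the oracle $F$ gives the same answers except with probability $2/n$. If $|A_0|\le\sqrt n$, then $A_0$ contains a labeled element with probability at most $n^{-1/8}$. Conditioned on a complete labeling, the event in the theorem therefore has probability at most
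$$2\,(2/n+n^{-1/8})\le6n^{-1/8}.$$
Averaging over the random bits shows that some complete labeling satisfies the same bound. ∎

### 2.3 Proof of Theorem 2

Put $m=\lfloor\epsilon/(2t+1)\rfloor$, $k=\lfloor n^{1/5}\rfloor$, $\tau=(m+1)k$, $b=\lceil11k/\rho\rceil$ and $q=\lceil n/\rho\rceil$. For a uniformly random $k$-subset $H$ of $S$, define
$$f(X)=\min\{\tau,\ |X|+m|X\cap H|\},$$
$$c(X)=\min\big\{q,\ |X\setminus H|+\min\{|X\cap H|,b\}\big\}.$$
Both functions are monotone submodular, and every singleton costs 1. The curvature of $c$ is at most $\max\{1,n/q,k/b\}\le\rho$. Since $H$ is feasible, $c(A^*)\le b\le12k/\rho$ for large $n$.

Let $f_0(X)=\min\{\tau,|X|\}$ and $c_0(X)=\min\{q,|X|\}$. The oracle $F=\max\{f_0,f-\epsilon\}$ is $\epsilon$-approximate. Fix a set $X$.

If $F(X)\ne f_0(X)$, then $|X|<\tau$ and $|X\cap H|\ge2t+2$. For large $n$, this has probability at most $(\tau k/n)^{2t+2}\le n^{-t-1}$.

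Next fix $Y\subseteq X$ with $|Y|=c_0(X)$. If $|Y\cap H|<b$, then $c(Y)=|Y|$, and hence $c(X)=c_0(X)$. For large $n$, the opposite event has probability at most
$$\binom qb\Big(\frac kn\Big)^b\le\Big(\frac{eqk}{nb}\Big)^b\le2^{-b}\le n^{-t-1}.$$

Fix the random bits and run the algorithm on $(f_0,c_0)$ as in the preceding proof, treating its output as one more query to each oracle. With probability $1-O(1/n)$, the run on $(F,c)$ is identical, $F(A)=f_0(A)$ and $c(A)=c_0(A)$. On this event, $f(A)\ge\tau/2$ implies $|A|\ge\tau/2-\epsilon\ge\tau/4$. Since $q\ge\tau$ for large $n$,
$$\frac{c(A)}{c(A^*)}\ge\frac{(m+1)k/4}{12k/\rho}\ge\frac{\rho\epsilon}{48(2t+1)}\ge\frac{\rho\epsilon}{144\,t}.$$
Averaging fixes $H$. ∎

### 2.4 Proof of Theorem 3

The algorithm adds blocks of elements whose joint gain is visible through the error. Put
$$d=3500\,\epsilon^2/t.$$
Given the current solution $A$, call a set $B$ *useful* if $\Delta f(A,B)\ge6\epsilon$. A useful block may need $6\epsilon$ elements, so exhaustive search would take time $n^{\Theta(\epsilon)}$. The following lemma, proved in Appendix A, finds one faster when enough benefit remains.

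**Lemma 1.** *Under the assumptions of Theorem 3, there is a randomized procedure that takes disjoint sets $A,U\subseteq S$ and, in time $n^{O(t)}$, lists subsets of $U$ of size at most $160\epsilon$. If $\Delta f(A,U)\ge d$, then the list contains a useful set with probability at least $1-n^{-4}$.*

Let $S_j$ consist of the $j$ elements of smallest singleton cost.

> **Algorithm 1.** Set $A=\emptyset$. While $F(A)<\tau-5d$:
>
> 1. Take as candidates all subsets of $S\setminus A$ of size at most $t$, and all sets listed by Lemma 1 for $U=S_j\setminus A$, $j=1,\dots,n$.
> 2. Among the candidates with $\Delta F_\tau(A,B)\ge4\epsilon$, choose one minimizing $\bar c(B)/\Delta F_\tau(A,B)$. If there is none, leave the loop.
> 3. Add the chosen set to $A$.
>
> Return $A$.

There are at most $n+1$ iterations. So the running time is $n^{O(t)}$, and with probability at least $1-1/n$ every call to Lemma 1 meets its guarantee. Assume that this happens.

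Consider an iteration, and let $D=\tau-f(A)$. Then $D>5d-\epsilon\ge4d$. The function $F_\tau$ is $\epsilon$-approximate to $f_\tau$, which has two consequences:

- A candidate that passes the test in step 2 has $\Delta f_\tau(A,B)\ge\frac12\Delta F_\tau(A,B)$.
- A useful candidate passes the test and has $\Delta F_\tau(A,B)\ge\frac23\Delta f_\tau(A,B)$.

Since $\Delta f(A,S)\ge d$, a useful candidate exists. The loop therefore ends only when $F(A)\ge\tau-5d$, and the final deficit is at most $6d$.

Define the *price* of $B$ as $\bar c(B)/\Delta f_\tau(A,B)$, and let $z>0$ be the price of the chosen set. By the two inequalities above,
$$\text{every useful candidate has price at least } z/3.\tag{4}$$
We now **(a)** show that cheap elements have little benefit left, **(b)** bound $D$ in terms of $z$, and **(c)** integrate over prices.

**(a)** Let $j$ be the least index with $\Delta f(A,S_j)\ge d$, and let $\gamma$ be the cost of the $j$th cheapest element. Lemma 1 supplies a useful candidate of price at most $160\gamma/6$. By (4), $z\le80\gamma$. Hence $K=\{x:c(x)<z/80\}$ is contained in $S_{j-1}$, and $\Delta f(A,K)<d$.

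**(b)** For the analysis, grow a set $B$ from $\emptyset$. While $\Delta f_\tau(A,B)<6\epsilon$, add any element $y$ satisfying
$$\Delta f_\tau(A\cup B,y)\ge\max\{6\epsilon/t,\ 4c(y)/z\},$$
if one exists. If the gain reached $6\epsilon$, then $B$ would be a useful candidate with at most $t$ elements and price at most $z/4$, contradicting (4). So the process ends with $\Delta f_\tau(A,B)<6\epsilon\le d$, and no element satisfies the displayed inequality.

Since $f_\tau(A\cup B\cup K\cup A^*)=\tau$, submodularity gives $D\le2d+\Phi(z)$, where
$$\Phi(z)=\sum_{y\in A^*:\ z\le80c(y)}\min\big\{\alpha,\ \max\{6\epsilon/t,\ 4c(y)/z\}\big\}.$$
As $D\ge4d$, it follows that $D\le2\Phi(z)$.

**(c)** Let $z_i$ and $\Delta_i$ be the price and the $f_\tau$-gain in iteration $i$. For any $z>0$, the sum $\sum_{i:z_i>z}\Delta_i$ is at most the deficit before the first iteration with $z_i>z$. Since $\Phi$ is nonincreasing, this is at most $2\Phi(z)$. Therefore
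$$c(A)\le\sum_iz_i\Delta_i=\int_0^\infty\sum_{i:z_i>z}\Delta_i\,dz\le2\int_0^\infty\Phi(z)\,dz.$$
Granularity gives $\alpha\ge1$. An element $y\in A^*$ contributes at most
$$c(y)\big(80\min\{\alpha,6\epsilon/t\}+4+4\ln(20\alpha)\big)$$
to the last integral. Summing and using $\bar c(A^*)\le\rho\,c(A^*)$ completes the proof. ∎

## 3 Application to Matroids

**Approximate Spanning Set.** The input is an $\epsilon$-approximate rank oracle for a matroid on $n$ elements whose rank $r$ is known. The goal is to find $O(r)$ elements whose rank is at least $r-D$.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon,D$ be positive integers with $C\epsilon\le D\le\epsilon^2/C$, and let $n\ge(D+1)^8$. The worst-case query complexity of finding, with probability at least $2/3$, a set of at most $Cr$ elements and rank at least $r-D$ is*
$$n^{\Theta(\epsilon^2/D)}.$$

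*Proof.* Take $C$ sufficiently large. For the upper bound, apply Algorithm 1 with $\tau=r$, unit costs and $t=\lceil21000\,\epsilon^2/D\rceil\le\epsilon$. The deficit is at most $6d\le D$. The ratio is $O(1)$ because $\alpha=\rho=1$.

For the lower bound, apply Theorem 1 with $r=D+1$ and $t=(\epsilon-1)^2/(16r)-1$. Then $t\ge1$ and $t=\Omega(\epsilon^2/D)$. A valid output has positive rank and size at most $Cr\le r^2\le\sqrt n$. With $n^t$ queries, it is found with probability at most $6/r<2/3$. ∎

## References

- V. Aggarwal, S. Jain, S. Pokhriyal and C. J. Quinn. A resilience framework for bi-criteria combinatorial optimization with bandit feedback. arXiv:2503.12285, 2025.
- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
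- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- V. G. Crawford, A. Kuhnle and M. T. Thai. Submodular cost submodular cover with an approximate oracle. *ICML*, 2019. arXiv:1908.00653.
- I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.
- C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.
- P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *JCSS*, 1985.
- M. X. Goemans, N. J. A. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
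- A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.
- T. Horel and Y. Singer. Maximization of approximately submodular functions. *NIPS*, 2016.
- R. Iyer and J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. *NIPS*, 2013.
- D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 1995.
- R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *JCSS*, 1988.
- Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Computing*, 2011.
- P.-J. Wan, D.-Z. Du, P. Pardalos and W. Wu. Greedy approximations for minimum submodular cover with submodular cost. *Computational Optimization and Applications*, 2010.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

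## Appendix A: Proof of Lemma 1

If $\epsilon\ge n$, it suffices to list $U$ itself, so assume $\epsilon<n$. We also list every singleton of $U$. In the analysis we may therefore assume that $\Delta f(A,u)<6\epsilon$ for all $u\in U$. Put
$$\theta=\frac{t\ln n}{\epsilon},$$
so that $e^{\theta\epsilon}=n^t$ and $\theta\ge1/(2n)$.

### A.1 A smoothed greedy procedure

The procedure takes a background set $W\supseteq A$, a set $T\subseteq U\setminus W$, a probability $p$ and a function $\psi\ge0$. Let $R$ contain each element of $T$ independently with probability $p$, and define
$$Z(B)=\mathbb E\,\psi\big(F(W\cup B\cup R)\big).$$

> **Algorithm 2.** Set $B=\emptyset$. Repeat $160\epsilon$ times: estimate $Z(B\cup u)$ for every $u\in T$ by the mean of $n^{C_0t}$ fresh samples, and add to $B$ an element with the largest estimate. Return $B$.

Here $C_0$ is a sufficiently large absolute constant. At most $160n^2$ estimates are made.

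Let $\nu_B$ be the law of $R$ reweighted by $\psi(F(W\cup B\cup R))$, and write $\nu_B(u)$ for the probability that $u\in R$ under this law. Conditioning on $u\in R$ gives
$$\frac{Z(B\cup u)}{Z(B)}=\frac{\nu_B(u)}{p}.\tag{5}$$

For $u\in T$, define the largest and smallest relevant gains
$$w_u=\Delta f(W,u),\qquad v_u=\Delta f\big(W\cup(T\setminus u),u\big).$$
Write $w(X)$ and $v(X)$ for their sums over $X$.

We first treat $\theta\le1$. Let $\xi(x)=\ln\cosh(\theta x/2)$. On $[0,\infty)$ this function is increasing and convex, with $\xi(0)=0$ and $\xi(x)\le\theta x/2$. Moreover $\xi(1)\ge\ln(1+\theta^2/8)\ge\theta^2/9$. Hence
$$\xi(x)\ge\theta^2x/9\qquad\text{for }x\in\{0\}\cup[1,\infty).\tag{6}$$
By granularity, (6) applies to every marginal gain of $f$.

**Lemma 2.** *Suppose that $\theta\le1$ and*
$$\sum_{u\in T}\xi(v_u)\ge16\theta\epsilon,\qquad\sum_{u\in T}\xi(w_u)\le192\theta\epsilon.$$
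*Then Algorithm 2 with $p=1/2$ and $\psi(y)=e^{\theta y}$ returns a useful set with probability at least $1/2$.*

*Proof.* **(a) The estimates are accurate.** Fix any $B\subseteq T$ and let $Y=f(W\cup B\cup R)$. Reveal the coordinates of $R$ one at a time. Given the past, the increment of the Doob martingale of $Y$ at $u$ takes two opposite values with equal probability, each of absolute value at most $w_u/2$. Since $\cosh x\le\cosh^4(x/2)$,
$$\mathbb Ee^{2\theta(Y-\mathbb EY)}\le\prod_{u\in T}\cosh(\theta w_u)\le e^{768\theta\epsilon}.$$
Also $\mathbb Ee^{\theta Y}\ge e^{\theta\mathbb EY}$. After accounting for the oracle error, the second moment of one sample is at most $e^{772\theta\epsilon}Z(B)^2=n^{772t}Z(B)^2$. By Chebyshev's inequality and a union bound, all estimates are within a factor $e^{\theta/40}$ of their means with probability at least $1/2$. Assume that this holds.

**(b) Some element makes progress.** Suppose that $B$ is not useful. Then for every $R$,
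$$-\epsilon\le F(W\cup B\cup R)-f(W\cup R)<7\epsilon.\tag{7}$$
The function $h(R)=f(W\cup R)-v(R)$ is nondecreasing, by submodularity. Nondecreasing functions are nonnegatively correlated under a product measure (Harris, 1960), so
$$\mathbb Ee^{\theta f(W\cup R)}\ge\mathbb Ee^{\theta h(R)}\cdot\mathbb Ee^{\theta v(R)}.$$
Combining this with (7),
$$\mathbb E_{\nu_B}e^{-\theta v(R)}\le e^{8\theta\epsilon}\,\frac{\mathbb Ee^{\theta h(R)}}{\mathbb Ee^{\theta f(W\cup R)}}\le\frac{e^{8\theta\epsilon}}{\mathbb Ee^{\theta v(R)}}=\exp\Big(8\theta\epsilon-\frac{\theta v(T)}2-\sum_{u\in T}\xi(v_u)\Big).$$
Apply Jensen's inequality to the left side, then use the first hypothesis and (6):
$$\theta\sum_{u\in T}v_u\Big(\nu_B(u)-\frac12\Big)\ge\sum_{u\in T}\xi(v_u)-8\theta\epsilon\ge\frac12\sum_{u\in T}\xi(v_u)\ge\frac{\theta^2v(T)}{18}.$$
Since $v(T)>0$, some $u$ has $\nu_B(u)\ge1/2+\theta/18$. By (5),
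$$Z(B\cup u)\ge(1+\theta/9)Z(B)\ge e^{\theta/10}Z(B).$$
The element actually chosen therefore multiplies $Z$ by at least $e^{\theta/20}$.

**(c) The output is useful.** If it were not, no earlier set would be useful either. The final set would then satisfy $Z(B)\ge e^{8\theta\epsilon}Z(\emptyset)$. But (7) gives $F(W\cup B\cup R)<F(W\cup R)+8\epsilon$ for every $R$, a contradiction. ∎

**Lemma 3.** *Suppose that $\theta>1$, put $\kappa=\lceil e^\theta\rceil$, and suppose that*
$$\Delta f(W,T)\ge20\epsilon,\qquad w(T)\le120\kappa\epsilon.$$
*Then Algorithm 2 with $p=(24\kappa)^{-2}$ and $\psi(y)=\mathbf 1[y\ge F(W)+18\epsilon]$ returns a useful set with probability at least $1/2$.*

*Proof.* Add elements of $T$ with positive marginal gain one at a time. By granularity, this produces $T_0\subseteq T$ with $|T_0|\le20\epsilon$ and $\Delta f(W,T_0)\ge20\epsilon$. A sample equals 1 whenever $R\supseteq T_0$. So for every $B$,
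$$p^{20\epsilon}\le Z(B)\le1.\tag{8}$$
Since $\theta>1$, we have $p^{-20\epsilon}=e^{O(\theta\epsilon)}=n^{O(t)}$. By Chebyshev's inequality and a union bound, all estimates are within a factor $\sqrt2$ of their means with probability at least $1/2$. Assume that this holds.

Suppose that $B$ is not useful. Every $R$ in the support of $\nu_B$ satisfies
$$16\epsilon\le\Delta f(W,B\cup R)\le6\epsilon+w(R).$$
Thus $\sum_u w_u\nu_B(u)\ge10\epsilon$, and some $u$ has $\nu_B(u)\ge1/(12\kappa)=2\sqrt p$. By (5), the chosen element multiplies $Z$ by at least $p^{-1/2}$. By (8), this can happen at most $40\epsilon$ times. Hence $B$ becomes useful, and it stays useful by monotonicity. ∎

### A.2 Finding $W$ and $T$

Both cases use the following averaging lemma.

**Lemma 4.** *Let $M,\kappa>0$. Let $a_i\in[0,M]$ and $b_i\ge0$ be random variables indexed by at most $n$ consecutive integers. Suppose that*
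$$\mathbb E\sum_ia_i\ge4M,\qquad\mathbb E\sum_ib_i\le\kappa\,\mathbb E\sum_ia_i.$$
*Then with probability at least $1/n$ there is an interval $I$ with $\sum_{i\in I}a_i\ge M$ and $\sum_{i\in I}b_i\le6\kappa M$.*

*Proof.* The variable $Y=\sum_ia_i-\sum_ib_i/(2\kappa)$ has mean at least $2M$ and never exceeds $nM$. So $\Pr[Y\ge M]\ge1/n$. On this event, $\sum_ia_i\ge M$ and $\sum_ib_i\le2\kappa\sum_ia_i$.

Scan the indices, closing an interval whenever its $a$-sum reaches $M$, and attach any remainder to the last closed interval. Every resulting interval has $a$-sum in $[M,3M]$. At least one of them has $b$-sum at most $2\kappa$ times its $a$-sum. ∎

Let $u_1,\dots,u_N$ be a uniformly random ordering of $U$, and put $V_i=A\cup\{u_1,\dots,u_i\}$. One *trial* draws such an ordering and runs Algorithm 2 with
$$W=V_s,\qquad T=\{u_i:i\in I\}$$
for every $0\le s<N$ and every nonempty interval $I\subseteq\{s+1,\dots,N\}$. It uses the parameters of Lemma 2 if $\theta\le1$ and those of Lemma 3 otherwise.

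We claim that if $\Delta f(A,U)\ge d$, then with probability at least $1/n$ some pair $(W,T)$ satisfies the hypotheses of the relevant lemma.

**Case $\theta\le1$.** Put $\pi_i=\mathbb E\,\xi(\Delta f(V_{i-1},u_i))$. By (6), $\sum_i\pi_i\ge\theta^2d/9$. Let $s'$ be an index maximizing $i\pi_i$. Since $\sum_{i\le N}1/i\le3\ln n$,
$$s'\pi_{s'}\ge\frac{\theta^2d}{27\ln n}=\frac{3500}{27}\,\theta\epsilon.$$
Let $s=\lfloor s'/2\rfloor$. The choice of $s'$ gives $\pi_{s+1}\le2\pi_{s'}$. For $s<i\le s'$, define
$$a_i=\xi\big(\Delta f(V_{s'}\setminus u_i,u_i)\big),\qquad b_i=\xi\big(\Delta f(V_s,u_i)\big).$$
By symmetry of the ordering, $\mathbb Ea_i=\pi_{s'}$ and $\mathbb Eb_i=\pi_{s+1}$. Also $a_i\le3\theta\epsilon$ and $\mathbb E\sum_ia_i\ge s'\pi_{s'}/2\ge64\theta\epsilon$.

Apply Lemma 4 with $M=16\theta\epsilon$ and $\kappa=2$. For the resulting interval, $\xi(v_{u_i})\ge a_i$ by submodularity, and $\xi(w_{u_i})=b_i$. So the hypotheses of Lemma 2 hold.

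**Case $\theta>1$.** Put $\pi_i=\mathbb E\,\Delta f(V_{i-1},u_i)$. This sequence is nonincreasing, by submodularity and symmetry, and its sum is at least $d$. Let $\kappa=\lceil e^\theta\rceil$. Divide $\{1,\dots,N\}$ into the windows
$$(0,\kappa],\quad(\kappa,\kappa^2],\quad(\kappa^2,\kappa^3],\ \dots,$$
truncating the last one at $N$. Since $\kappa^{\epsilon/t}\ge n$, there are at most $\lceil\epsilon/t\rceil\le2\epsilon/t$ windows. Let $(s,s']$ be a window with the largest sum $\Gamma=\sum_{s<i\le s'}\pi_i$. Then $\Gamma\ge1750\epsilon$.

We check that $(s'-s)\pi_{s+1}\le\kappa\Gamma$. The first window has length at most $\kappa$, so there the inequality follows from $\pi_1\le\Gamma$. Any later window is at most $\kappa$ times as long as its predecessor. Each term of the predecessor is at least $\pi_{s+1}$, and their sum is at most $\Gamma$, which again gives the inequality.

For $s<i\le s'$, let $a_i=\Delta f(V_{i-1},u_i)<6\epsilon$ and $b_i=\Delta f(V_s,u_i)$. Then $\mathbb E\sum_ia_i=\Gamma$ and $\mathbb E\sum_ib_i=(s'-s)\pi_{s+1}\le\kappa\Gamma$. Apply Lemma 4 with $M=20\epsilon$. For the resulting interval, submodularity gives
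$$\Delta f(W,T)\ge\sum_{i\in I}a_i\ge20\epsilon,\qquad w(T)=\sum_{i\in I}b_i\le120\kappa\epsilon.$$
So the hypotheses of Lemma 3 hold.

In either case, one trial produces a useful set with probability at least $1/(2n)$. Perform $\lceil8n\ln n\rceil$ independent trials and list all outputs. Each output has at most $160\epsilon$ elements, the total time is $n^{O(t)}$, and the failure probability is at most $n^{-4}$. This proves Lemma 1. ∎
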